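# Exact thresholds for model identification in sparse single-index varying-coefficient models with a weakly identified index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how weak a varying coefficient can be if the zero, constant and varying coefficients of a single-index varying-coefficient model are to be separated without an initial index estimator. The minimax threshold has three phases, governed by the total variance of the coefficient functions. For twice differentiable coefficients, the transitions occur at total variances $n^{-5/9}$ and $n^{-8/9}$. One two-stage procedure, based on exhaustive search, attains the threshold with its exact constant without knowing the phase or the covariate distribution. We assume Sobolev smoothness of known integer order at least two, tail and nondegeneracy conditions on the design, and sparsities and log-dimensions bounded by a small power of $n$. The first two phases also use a decorrelation condition, which Gaussian index covariates satisfy. The matching lower bound excludes the first transition point and requires a growth condition on the entropy of the problem.

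**Keywords** Minimax threshold · Model identification · Single-index varying-coefficient model · Weak identification

## 1 Introduction

Suppose that $n$ independent observations follow the single-index varying-coefficient model

$$Y=g^\top(X^\top\beta)Z+\varepsilon,\tag{1}$$

with $X\in R^p$, $Z\in R^q$, $E(\varepsilon|X,Z)=0$ and $\mathrm{Var}(\varepsilon|X,Z)=\sigma^2$. The index $\beta$ has at most $s$ nonzero entries. Each function $g_j$ is zero, a nonzero constant, or varying, and model identification is the recovery of these three groups.

Theorem 1 of Lai et al. (2021) gives consistent identification for fixed $p$, $q$ and $g$, starting from an index within $O(n^{-1/2})$ of the truth. Spline methods have been developed by Feng and Xue (2015), Guan et al. (2023) and Han et al. (2024). The last of these uses penalty levels above the estimation rate, which is $n^{-2/5}$ for two derivatives. For an observed index, Li et al. (2015) allow ultra-high dimension. Exact selection thresholds are known for additive white noise models, which have no index to find (Ingster and Stepanova 2014; Butucea and Stepanova 2017). Lavergne and Patilea (2008) and Lin et al. (2018) study global tests against single-index alternatives.

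These results leave open a question specific to (1). All coefficients share one index, and only the varying ones carry information about it. How much of this information helps in classifying the weakest coefficient?

Let the coefficients have smoothness $\alpha\ge2$, and put

$$\gamma=\frac2{4\alpha+1},\qquad \kappa_1=1-2\gamma,\qquad \kappa_2=1-\frac\gamma2 .$$

Suppose that $\sum_j\mathrm{Var}\,g_j(X^\top\beta)\ge n^{-\kappa}$, where $\kappa=\infty$ means no restriction. Define

$$H_n(\kappa)=\log q+\begin{cases}0,&0\le\kappa<\kappa_1,\\ (s-1)\{\log p+\tfrac12(\kappa-\kappa_1)\log n\},&\kappa_1\le\kappa<\kappa_2,\\ s\log p+(s-1)\gamma\log n,&\kappa_2\le\kappa\le\infty.\end{cases}\tag{2}$$

Under the conditions of Corollary 1, which exclude $\kappa=\kappa_1$ and slowly growing $H_n$, the smallest identifiable standard deviation of a varying coefficient is an explicit constant times $\{H_n(\kappa)/n^2\}^{\alpha/(4\alpha+1)}$. In the first phase the unknown index costs nothing, although it need not be estimable at the root-$n$ rate. In the second phase its cost grows with $\kappa$, and at $\kappa_2$ the cost jumps. To our knowledge this dependence has not been determined before, even at the level of rates.

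Several ingredients are borrowed. The weighted quadratic statistic, its least favorable prior and the truncated second moment method come from minimax testing (Ermakov 1990; Ingster and Suslina 2003). Maximizing a test over a confidence set follows Berger and Boos (1994), and combining tests over subspaces follows Baraud et al. (2003). The balancing weights adapt the ideas of Javanmard and Montanari (2014) and Hirshberg and Wager (2021). The main new steps are a confidence set of nearly optimal radius for a weakly identified index, and an exact account of the search that remains inside it.

Section 2 presents the procedure and the theorems. Section 3 gives two analytical examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 A two-stage identification procedure

The procedure has the following stages.

- *Stage 1* Construct a confidence set for $\beta$ by inverting goodness-of-fit tests.
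- *Stage 2* Test each coefficient for constancy along a grid in this set, with a critical value determined by the diameter of the set.

We write $|\cdot|$ for the Euclidean norm, $\|x\|_n=|x|/\sqrt n$ for $x\in R^n$, and $\|\cdot\|$ for the norm of $L^2[0,1]$. The scale of the index is immaterial, so we take $\beta$ in

$$\mathbf B=\{b\in R^p:\|b\|_\infty=1,\ b\text{ has at most }s\text{ nonzero entries}\},$$

with distance $D(b,b')=\min(\|b-b'\|_\infty,\|b+b'\|_\infty)$.

Let $F_b$ be the distribution function of $X^\top b$, and let $U(b)=F_b(X^\top b)$. We express the coefficients on the quantile scale:

$$g_j(X^\top\beta)=\theta_j(U(\beta)),\qquad \tau_j^2=\mathrm{Var}\,\theta_j(U(\beta)).$$

The targets are $\mathbf A_g=\{j:\theta_j\neq0\}$ and $\mathbf A_{g'}=\{j:\tau_j>0\}$. Let $u_i(b)$ be the rank of $X_i^\top b$ divided by $n$, with ties broken by the order of the observations.

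The integer $\alpha\ge2$ and the positive numbers $L,\lambda,\sigma$ are fixed. The dimensions, the sparsity bounds $s\le p$ and $d\le q$, and an envelope $M$ may depend on $n$. Throughout,

$$10\max\{s,d,\log(npq)\}\le M\le n^{c},\tag{3}$$

where $c=c(\alpha,\kappa)>0$ is sufficiently small. The procedure uses $\alpha,s,d$ and $M$. It does not use $L,\lambda,\sigma,\kappa$ or the law of $(X,Z)$.

Let $\phi_0=1,\phi_1,\ldots$ be an orthonormal eigenbasis of the form $\|f^{(\alpha)}\|^2$ on the Sobolev space of order $\alpha$ on $[0,1]$. No periodicity is imposed. Thus

$$\|f^{(\alpha)}\|^2=\sum_k a_k^2\langle f,\phi_k\rangle^2,\qquad 0=a_0\le a_1\le\cdots .$$

Put $V_K=\mathrm{span}(\phi_0,\ldots,\phi_K)$, $N=\lceil n^{4/15}\rceil$ and $\bar K=\lceil n^\gamma\rceil$. Let $\Phi_b$ be the $n\times(N+1)$ matrix with entries $\phi_k(u_i(b))$.

Both stages use a preliminary fit. Let $\mathcal G$ be the finite set of vectors $(f(u_i(b)))_{i\le n}$, where $b\in\mathbf B$, $f\in V_N$, $\|f\|_\infty\le2M$, and the basis coefficients of $f$ are multiples of $1/n$. For $f=(f_1,\ldots,f_q)$ with $f_l\in R^n$, write $(Z\circ f)_i=\sum_lZ_{il}f_{il}$. Let $\tilde f$ minimize $\|Y-Z\circ f\|_n$ over the members of $\mathcal G^q$ with at most $d$ nonzero components. Set

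$$e=Y-Z\circ\tilde f,\qquad\hat\sigma^2=\|e\|_n^2 .$$

### 2.1 Stage 1: a confidence set for the single-index parameter

For $S\subset\{1,\ldots,q\}$, define

$$\mathcal V_K(b,S)=\Big\{\Big(\sum_{l\in S}Z_{il}f_l(u_i(b))\Big)_{i\le n}:f_l\in V_K\Big\}.$$

Given $(b,b',S)$, let $\Pi$ be the projection onto $\mathcal V_N(b,S)^\perp$, and consider the linear map

$$Aa=n^{-1/2}\,\Pi\Big(\sum_{l\in S}\sum_{k=1}^Na_{lk}Z_{il}\phi_k(u_i(b'))\Big)_{i\le n}.$$

It measures how poorly the index $b$ reproduces functions of the index $b'$. Let $\ell_1\le\ell_2\le\cdots$ be the eigenvalues of $A^\top A$, with orthonormal eigenvectors $v_1,v_2,\ldots$ chosen by a fixed rule. The *test spaces* of $(b,b',S)$ are

$$E_0=\Pi\,\mathcal V_{\bar K}(b',S),\qquad E_m=\mathrm{span}(Av_1,\ldots,Av_m),\quad 1\le m\le N|S|.$$

Let $P_E$ denote projection onto $E$. We put $b$ in $\hat{\mathbf B}$ if there is a set $S'$ with $|S'|\le d$ such that

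$$|P_EY|^2\le\hat\sigma^2\dim E+M^9\sqrt{\dim E}\tag{4}$$

for every test space of every $(b,b',S)$ with $b'\in\mathbf B$, $S\supset S'$ and $|S|\le2d$. If no $b$ qualifies, take $\hat{\mathbf B}=\mathbf B$.

We use the following conditions.

- *C1* $X^\top\beta$ has a density bounded by $M$.
- *C2* At most $d$ of the $\theta_j$ are nonzero. Each lies in the Sobolev space of order $\alpha$, with $\|\theta_j^{(\alpha)}\|\le L$ and $\|\theta_j\|_\infty\le M$.
- *C3* Almost surely, $\Gamma(X)=E(ZZ^\top|X)$ has smallest eigenvalue at least $1/M$, and the diagonal entries of $\Gamma(X)^{-1}$ are at most $1/\lambda$.
- *C4* $\zeta=\max\{|\varepsilon|,\|X\|_\infty,\|Z\|_\infty,\|\Gamma(X)^{-1}Z\|_\infty\}$ satisfies $E\{\zeta^21(\zeta>M)\}\le n^{-4}$.
- *C5* For every $b\in\mathbf B$, $X^\top b$ has a density bounded by $M$. Moreover, for every $k\ge1$ there is a subspace of $L^2[0,1]$, depending on $b$ and of codimension at most $k-1$, on which
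$$E\,\mathrm{Var}\{f(U(\beta))\,|\,U(b)\}\ge M^{-1}\min\{1,\sqrt k\,D^2(b,\beta)\}\,\mathrm{Var}f(U(\beta)).$$

Condition C5 asks for mild decay of the nonlinear canonical correlations between two projections of $X$. It is verified in Example 1.

**Theorem 1** *Assume (3) and C1–C4. The following hold with probability tending to one, uniformly over the laws concerned.*

(i) *$\beta\in\hat{\mathbf B}$.*

(ii) *If also C5 holds and $\sum_j\tau_j^2\ge n^{-\kappa}$ for a fixed $0\le\kappa<\kappa_2$, then, for an absolute constant $C$,*

$$\sup_{b\in\hat{\mathbf B}}D(b,\beta)\le M^C\max\{n^{-(1-\kappa)/2},n^{-7/30}\}.$$

**Remark 1** For $s\ge2$ and $8/15\le\kappa<\kappa_2$, this radius is optimal up to a power of $M$. Indeed, the Kullback–Leibler bound (19) shows that indices at distance $o(n^{-(1-\kappa)/2})$ can be indistinguishable. The term $n^{-7/30}$ will be harmless because $7/30>2/9\ge\gamma$.

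### 2.2 Stage 2: identification of the nonparametric components

A wrong index can make the variation of one coefficient appear in another. We remove this effect with weights that depend only on the covariates.

For each $j$, choose $W_j\in[-M,M]^n$ to minimize

$$\max_{b\in\mathbf B}\big\|n^{-1}\Phi_b^\top\mathrm{diag}(W_{ij}^2)\Phi_b\big\|_{\rm op}$$

subject to

$$\Big|n^{-1}\Phi_b^\top\big(\{W_{ij}Z_{il}-1(j=l)\}(f_i-f_i^*)\big)_{i\le n}\Big|\le n^{-8/15}\tag{5}$$

for all $l\le q$, $b\in\mathbf B$, and $f,f^*\in\mathcal G$ with $\|f-f^*\|_n\le n^{-1/3}$. Let $\omega_j$ be the larger of $1/M$ and the minimum value. If (5) is infeasible, take $W_j=0$ and $\omega_j=1$.

Define

$$R_{ij}=\tilde f_{ij}+W_{ij}e_i,\qquad(\hat\theta_{jk}(b))_{0\le k\le N}=n^{-1}\Phi_b^\top R_j .$$

Note that $\hat\theta_{j0}$ does not depend on $b$. For $K$ in

$$\mathcal K=\{\lceil n^\gamma \exp(-m/\log n)\rceil:m=0,1,\ldots,\lfloor(\gamma/2)\log^2n\rfloor\},$$

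put $w_k=(1-a_k^2/a_K^2)_+$ for $k\ge1$, and

$$T_j(b,K)=\sum_{k=1}^Kw_k\Big\{\hat\theta_{jk}^2(b)-n^{-2}\sum_iW_{ij}^2e_i^2\phi_k^2(u_i(b))\Big\}.$$

Let $[b]$ be $b$ with each entry rounded to the nearest multiple of $\eta=1/\lceil M^4n^\gamma\rceil$. Let $\hat\delta$ be the smallest of $1,\frac12,\frac14,\ldots$ that is at least $1/n$ and at least $\min(1,\mathrm{diam}_D\hat{\mathbf B})$. Put

$$J(\delta)=\begin{cases}2^{s+1},&\delta<\eta/2,\\2s\{p(2\delta/\eta+2)\}^{s-1},&\eta/2\le\delta<1,\\2p\{p(2/\eta+1)\}^{s-1},&\delta=1,\end{cases}\qquad x(\delta)=\log\{qM^4J(\delta)\}.$$

The set $\hat{\mathbf A}_{g'}$ consists of those $j$ for which

$$T_j([b],K)>2\Big(1+\frac1{\log n}\Big)\frac{\hat\sigma^2\omega_j|w|}{n}\sqrt{x(\hat\delta)}\quad\text{for some }b\in\hat{\mathbf B},\ K\in\mathcal K.\tag{6}$$

Finally, $\hat{\mathbf A}_g=\hat{\mathbf A}_{g'}\cup\{j:|\hat\theta_{j0}|>M^6/\sqrt n\}$.

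Let $\mathcal P_n(\rho,\kappa)$ be the class of laws of (1) such that:

- C1–C4 hold, and C5 holds if $\kappa<\kappa_2$;
- each $\theta_j$ is zero, or is a constant of absolute value at least $2M^6/\sqrt n$, or has $\tau_j\ge\rho$;
- $\sum_j\tau_j^2\ge n^{-\kappa}$.

Signal strength is measured by

$$I_n(\rho)=\frac{\pi(2\alpha+1)}{2(4\alpha+1)^{1+1/(2\alpha)}}\Big(\frac{\lambda n}{\sigma^2}\Big)^2L^{-1/\alpha}\rho^{4+1/\alpha}.$$

**Theorem 2** *Fix $\kappa\in[0,\infty]$ and $\epsilon_0\in(0,1)$, and assume (3). If*

$$I_n(\rho)\ge(1+\epsilon_0)H_n(\kappa)\quad\text{and}\quad I_n(\rho)/(s\log M)\to\infty,$$

*then*

$$\inf_{P\in\mathcal P_n(\rho,\kappa)}P\big(\hat{\mathbf A}_g=\mathbf A_g,\ \hat{\mathbf A}_{g'}=\mathbf A_{g'}\big)\to1 .$$

**Remark 2** Take $\alpha=2$, $\kappa=\infty$ and fixed $p,q,g$. Theorem 2 then yields the consistent identification of Lai et al. (2021) with no initial index and without C5. It also covers the case in which no coefficient varies, so that $\beta$ is unidentified.

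Our C3 is stronger than their assumption that $E(ZZ^\top|X^\top\beta)$ is nonsingular. Without an initial index, nonsingularity alone does not determine the structure. For example, let $Z=X\sim N(0,I_2)$. The regression function $X_1(X_1+X_2)$ has one varying coefficient with index $X_1+X_2$, and two with index $X_1$. In both representations $E(ZZ^\top|X^\top\beta)$ is almost surely nonsingular.

### 2.3 Exactness of the threshold

**Theorem 3** *Fix $\kappa\in[0,\infty]\setminus\{\kappa_1\}$ and $\epsilon_0\in(0,1)$. Assume (3), $q\ge3$, $d\ge2$ and $H_n(\kappa)/(s\log M)\to\infty$. If $I_n(\rho)\le(1-\epsilon_0)H_n(\kappa)$, then*

$$\liminf_n\ \inf_{\tilde{\mathbf A}}\ \sup_{P\in\mathcal P_n(\rho,\kappa)}P(\tilde{\mathbf A}\ne\mathbf A_{g'})\ge\frac12,$$

*where the infimum is over all estimators. This holds even if it is known that $X\sim N(0,I_p)$, $Z$ is uniform on $\{\pm\sqrt\lambda\}^q$ and $\varepsilon\sim N(0,\sigma^2)$, all independent.*

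**Corollary 1** *Assume (3), $\kappa\ne\kappa_1$, $q\ge3$, $d\ge2$ and $H_n(\kappa)/(s\log M)\to\infty$. Define $\rho_n^*$ by $I_n(\rho_n^*)=H_n(\kappa)$. Uniformly consistent identification over $\mathcal P_n(\rho,\kappa)$ is possible if $\liminf\rho/\rho_n^*>1$, and impossible if $\limsup\rho/\rho_n^*<1$.*

**Remark 3** Suppose that $M=n^{o(1)}$. The growth condition on $H_n$ is automatic if $s\ge2$ and $\kappa>\kappa_1$. It holds in all phases if $s$ is bounded and $q$ grows at least like a power of $n$.

The phases have a simple interpretation. The hardest coefficient oscillates at frequency about $n^\gamma$, so its index must be searched at resolution $n^{-\gamma}$. The other coefficients locate the index to within $n^{-(1-\kappa)/2}$, and the two scales meet at $\kappa_1$. From $\kappa_2$ on, the hardest coefficient can supply the total variance by itself, and the whole of $\mathbf B$ must be searched.

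## 3 Examples

**Example 1** Let $X\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1,\chi]$. Let $r$ be the correlation of $X^\top b$ and $X^\top\beta$. Since $\|b\|_\infty=\|\beta\|_\infty=1$, we have $D(b,\beta)\le2\|b-t\beta\|_\infty$ for every real $t$. Hence

$$1-r^2=\min_t\frac{(b-t\beta)^\top\Sigma(b-t\beta)}{b^\top\Sigma b}\ge\frac{D^2(b,\beta)}{4s\chi}.\tag{7}$$

A function of $X^\top\beta$ with normalized Hermite coefficients $f_m$ has expected conditional variance $\sum_{m\ge1}(1-r^{2m})f_m^2$ given $X^\top b$. If $f_1=\cdots=f_{k-1}=0$, this is at least $\frac12\min\{1,k(1-r^2)\}$ times its variance. So C5 holds when $M\ge8s\chi$.

Both the variance and the expected conditional variance are minima of mean squared errors. Therefore C5 also holds for any law whose density is within a factor $R$ of this Gaussian density, provided that $M\ge8s\chi R^2$.

**Example 2** Let $\alpha=2$, let $p=s\ge2$ and $q=d\ge3$ be fixed, and let $M=10\log(npq)$. For $\kappa>5/9$, Corollary 1 gives

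$$\rho_n^*\sim\Big\{\frac{18\sqrt3\,\sigma^4\sqrt L}{5\pi\lambda^2}\,\frac{(p-1)\,h(\kappa)\log n}{n^2}\Big\}^{2/9},\qquad h(\kappa)=\begin{cases}\kappa/2-5/18,&5/9<\kappa<8/9,\\2/9,&\kappa\ge8/9.\end{cases}$$

At $\kappa=8/9$, $h$ jumps from $1/6$ to $2/9$. For $\kappa<5/9$, Theorem 2 shows that $\rho\gg n^{-4/9}(\log\log n)^{2/9}$ suffices. All these levels are below the estimation rate $n^{-2/5}$ by a power of $n$.

## 4 Discussion

The total variance of the coefficient functions determines the cost of an unknown index in model identification, and a single procedure adapts to it.

The results have several limits. The procedure searches over supports and orderings, and its tuning is asymptotic, so we make no claim of computational efficiency. The order $\alpha$ and the bounds $s,d,M$ are taken as known. At $\kappa=\kappa_1$, and when $H_n(\kappa)=O(s\log M)$, we prove only the sufficient condition of Theorem 2. Finally, the exact constant concerns varying coefficients. Nonzero constants are separated from zero at the parametric rate multiplied by a power of $M$.

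## Appendix: Technical proofs

We write $C$ for constants, and $x\lesssim y$ if $x\le M^Cy$ for large $n$ with an absolute exponent $C$. Finitely many such factors occur. Each is compared with a fixed positive power of $n$ depending only on $\alpha$ and $\kappa$, and this determines $c$ in (3). "With high probability" (w.h.p.) means with probability tending to one uniformly.

We repeatedly use the following consequence of the bounded differences inequality.

**(H)** If $\xi_i$ are independent centered Euclidean vectors with $|\xi_i|\le c_i$, then for $x\ge1$ we have $|\sum\xi_i|\le C(x\sum c_i^2)^{1/2}$ with probability at least $1-\exp(-x)$.

*Truncation.* By C4 and Markov's inequality, w.h.p. all $\zeta_i\le M$, and all the conditional expectations of $\zeta_i^21(\zeta_i>M)$, given $X_i$ or given $(X_i,Z_i)$, are at most $n^{-2}$. We use the resulting identities on this event, but do not condition on it.

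Let $\bar\varepsilon_i$ be $\varepsilon_i1(|\varepsilon_i|\le M)$, centered given $(X_i,Z_i)$. Given the covariates, the $\bar\varepsilon_i$ are independent and bounded by $2M$, with variances in $[\sigma^2-2n^{-2},\sigma^2]$. On the event above, $\varepsilon_i-\bar\varepsilon_i$ is a function of the covariates bounded by $n^{-2}$. Write $g_{ij}=\theta_j(U_i(\beta))$. Then

$$Y=y+\bar\varepsilon,\qquad\|y-Z\circ g\|_\infty\le n^{-2},$$

where $y$ depends only on the covariates.

*Counting.* On a given support, the ranks are determined by the signs of $\binom n2$ linear forms in $s$ variables. So there are at most $(pn^2)^s\le\exp(M^2)$ rank vectors. There are also at most $\exp(M^2)$ sets $S$ with $|S|\le2d$, and $\log|\mathcal G|\lesssim N$.

*The basis.* The periodic functions form a subspace of codimension $\alpha$ in the Sobolev space, so the min–max principle gives $a_k\sim(\pi k)^\alpha$. The standard inequalities

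$$\|f'\|\le C(\|f\|+\|f\|^{1-1/\alpha}\|f^{(\alpha)}\|^{1/\alpha}),\qquad\|f\|_\infty^2\le\|f\|^2+2\|f\|\|f'\|\tag{8}$$

give $\|f'\|\le CK\|f\|$ on $V_K$, and hence $\sum_{k\le K}\phi_k^2\le CK$. We also have

$$\Big|n^{-1}\sum_if(i/n)-\int f\Big|\le n^{-1}\int|f'|.\tag{9}$$

In particular, $\|n^{-1}\Phi_b^\top\Phi_b-I\|_{\rm op}\le CN/n$.

If $z_i\in[0,1]$ and $|z_i-i/n|\le t$ with $t\ge1/n$, the Cauchy–Schwarz inequality gives

$$n^{-1}\sum_i\{f(z_i)-f(i/n)\}^2\le\frac tn\sum_i\int_{|u-i/n|\le t}f'(u)^2du\le3t^2\|f'\|^2.\tag{10}$$

*Ranks.* Changing $b'$ to $b$ moves each $X_i^\top b'$ by at most $M\|b-b'\|_1$. If $X^\top b'$ has density at most $M$ and empirical distribution function $\hat F_{b'}$, it follows that

$$\max_i|u_i(b)-U_i(b')|\le2M^2\|b-b'\|_1+\|\hat F_{b'}-F_{b'}\|_\infty.\tag{11}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, the last term exceeds $t$ with probability at most $2\exp(-2nt^2)$.

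**Lemma 1** *Assume C1–C4. Let $\theta_j^K$ be the projection of $\theta_j$ on $V_K$. Let $f_j^\circ$ be obtained by rounding the coefficients of $\theta_j^N$ to multiples of $1/n$ and evaluating at $u(\beta)$. Then $f_j^\circ\in\mathcal G$, and w.h.p., for all $j$,*

$$\|g_j-\theta_j^{\bar K}(u(\beta))\|_n\lesssim n^{-\alpha\gamma},\qquad\|g_j-f_j^\circ\|_n\le M^2n^{-1/2},$$

$$\|\tilde f_j-f_j^\circ\|_n+\|e-\bar\varepsilon\|_n+|\hat\sigma^2-\sigma^2|\lesssim n^{-11/30}.$$

**Proof** For $K\in\{\bar K,N\}$, the remainder $r=\theta_j-\theta_j^K$ satisfies $\|r\|\le CK^{-\alpha}$. By (8), $\|r'\|\le CK^{1-\alpha}$ and $\|r\|_\infty\to0$. By (9), $\|r(u(\beta))\|_n\le CK^{-\alpha}$. Since $\|\theta_j'\|\le CM$, (10) and (11) give w.h.p.

$$\|g_j-\theta_j(u(\beta))\|_n\le CM(\log n/n)^{1/2}.$$

Rounding costs at most $CN/n$ in supremum norm, and $N^{-\alpha}\le n^{-8/15}$. This proves the approximation claims.

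Let $\Delta=f-f^\circ$, where $f$ ranges over the candidates in the preliminary fit. The logarithm of their number is $\lesssim N$. Given the covariates, (H) yields w.h.p.

$$n^{-1}|\langle\bar\varepsilon,Z\circ\Delta\rangle|\lesssim(N/n)^{1/2}\|Z\circ\Delta\|_n\quad\text{for all }\Delta.$$

For $\tilde\Delta=\tilde f-f^\circ$, least squares gives $|Z\circ\tilde\Delta|^2\le2\langle Y-Z\circ f^\circ,Z\circ\tilde\Delta\rangle$. Therefore $\|Z\circ\tilde\Delta\|_n\lesssim(N/n)^{1/2}\lesssim n^{-11/30}$.

A sum of independent variables in $[0,R]$ is at least half its mean minus $Rx$, with probability at least $1-\exp(-x)$. Apply this, given the $X_i$, to $(Z\circ\Delta)_i^21(\zeta_i\le M)$. By C3, w.h.p.

$$\|Z\circ\Delta\|_n^2\ge(2M)^{-1}\sum_l\|\Delta_l\|_n^2-M^CN/n\quad\text{for all }\Delta.$$

This bounds $\tilde f_j-f_j^\circ$. The last two bounds follow from $e-\bar\varepsilon=y-Z\circ f^\circ-Z\circ\tilde\Delta$ and from (H) applied to the $\bar\varepsilon_i^2$. □

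**Lemma 2** *Under C1–C5, w.h.p. the eigenvalues associated with $(b,\beta,S)$ satisfy*

$$\ell_k\ge M^{-4}\min\{1,\sqrt k\,D^2(b,\beta)\}-M^Cn^{-7/15}$$

*for all $b\in\mathbf B$, $1\le|S|\le2d$ and $k$.*

**Proof** Let $b^\circ$ be $b$ rounded to multiples of $1/n$. There are at most $\exp(M^2)$ such points. For fixed $(b^\circ,S)$, let $\psi$ collect the variables $Z_l\phi_k(U(\beta))$ and $Z_l\phi_k(U(b^\circ))$ for $l\in S$ and $k\le N$, each multiplied by $1(\zeta\le M)$. Let $G=E\psi\psi^\top$, and let $\hat G$ be its sample version.

We use the matrix Bernstein inequality (Tropp 2012) in the following form. For i.i.d. vectors in $R^m$ with squared norm at most $R$, where $R\ge1$, and second moment matrix at most $I$, the sample second moment matrix is within $1/2$ of its mean in operator norm, except with probability $2m\exp\{-n/(CR)\}$. The vector $(G+n^{-1/2}I)^{-1/2}\psi$ has squared norm $\lesssim Nn^{1/2}\lesssim n^{23/30}$. Thus w.h.p., for all $(b^\circ,S)$,

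$$\hat G\succeq\tfrac12G-\tfrac12n^{-1/2}I.$$

Take centered $f_l\in V_N$ with coefficient vector $a$, and $h_l\in V_N$ with coefficient vector $a^*$. Put

$$\mathcal E=\sum_{l\in S}E\{f_l(U(\beta))-h_l(U(b^\circ))\}^2 .$$

By (11), w.h.p. both $|u_i(\beta)-U_i(\beta)|$ and $|u_i(b)-U_i(b^\circ)|$ are $\lesssim n^{-1/2}$, uniformly in $i$ and $b$. Using (10), C3, C4 and $N^2/n\le Cn^{-7/15}$, we obtain

$$\|Z\circ\{f(u(\beta))-h(u(b))\}\|_n^2\ge\frac{\mathcal E}{4M}-M^Cn^{-7/15}(|a|^2+|a^*|^2).$$

Since $|a^*|^2\le2|a|^2+2\mathcal E$, minimizing over $h$ gives

$$|Aa|^2\ge\frac1{5M}\sum_{l\in S}E\,\mathrm{Var}\{f_l(U(\beta))|U(b^\circ)\}-M^Cn^{-7/15}|a|^2.$$

Apply C5 to each $f_l$, with $\lceil k/|S|\rceil$ in place of $k$. This imposes at most $k-1$ linear constraints on $a$. The min–max principle and $D(b^\circ,\beta)\ge D(b,\beta)-1/n$ complete the proof. □

**Proof of Theorem 1** The test spaces depend only on the covariates, and there are at most $\exp(M^3)$ of them. The Hanson–Wright inequality (Rudelson and Vershynin 2013) bounds the deviation of $|P_E\bar\varepsilon|^2$ from its mean by $CM^2(\sqrt{x\dim E}+x)$, with probability at least $1-2\exp(-x)$. Use this and (H) with $x=M^4$. By Lemma 1, $|\hat\sigma^2-\sigma^2|\dim E\le\sqrt{\dim E}$. Hence w.h.p., for all test spaces,

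$$\big||P_EY|^2-\hat\sigma^2\dim E-|P_Ey|^2\big|\le CM^3|P_Ey|+CM^6\sqrt{\dim E}.\tag{12}$$

Lemma 1 also gives $|y-Z\circ f^\circ|\le M^4$.

For (i), take $b=\beta$ and $S'=\mathbf A_g$. Every test space is orthogonal to $Z\circ f^\circ$, so $|P_Ey|\le M^4$. Then (12) implies (4).

For (ii), let $b$ satisfy (4) with a set $S'$. Take $b'=\beta$ and $S=S'\cup\mathbf A_g$. By (12), every corresponding test space satisfies

$$|P_Ey|^2\lesssim\sqrt{\dim E}.$$

Let $a^\circ$ collect the coefficients with $k\ge1$ of the functions defining $f^\circ$, and put $t_k=\langle a^\circ,v_k\rangle$. Truncation and rounding lose $o(n^{-\kappa})$ of the total variance, so $\sum t_k^2\ge n^{-\kappa}/2$.

The projection $\Pi$ annihilates the constant parts, so $|\Pi y-\sqrt nAa^\circ|\le M^4$. The vectors $Av_k$ are orthogonal. The spaces $E_m$ therefore give $n\sum_{k\le m}\ell_kt_k^2\lesssim\sqrt m$ for every $m$. Summing over dyadic blocks,

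$$\sum_kk^{-1/2}\ell_kt_k^2\lesssim n^{-1}.\tag{13}$$

By Lemma 1, the squared distance from $\Pi y$ to $E_0$ is $\lesssim n^{1-2\alpha\gamma}=n^{\gamma/2}$. Also $\sqrt{\dim E_0}\lesssim n^{\gamma/2}$. Thus $|\Pi y|^2\lesssim n^{\gamma/2}$, and

$$\sum_k\ell_kt_k^2\lesssim n^{-\kappa_2}.\tag{14}$$

Write $D=D(b,\beta)$. By Lemma 2, either $D\lesssim n^{-7/30}$, or $1\lesssim\ell_k(1+k^{-1/2}D^{-2})$ for all $k$. In the second case, (13) and (14) give

$$n^{-\kappa}\lesssim n^{-\kappa_2}+(nD^2)^{-1}.$$

Since $\kappa<\kappa_2$, the first term can be absorbed. Hence $D^2\lesssim n^{\kappa-1}$. □

**Lemma 3** *Under C1–C4, w.h.p. (5) is feasible for every $j$, and $\max_j\omega_j\le\{1+o(1)\}/\lambda$.*

**Proof** Try $W_{ij}=(\Gamma(X_i)^{-1}Z_i)_j$. Then

$$E(W_{ij}Z_{il}|X_i)=1(j=l),\qquad E(W_{ij}^2|X_i)\le1/\lambda.$$

Condition on the $X_i$, which fixes $\mathcal G$ and all $\Phi_b$. Multiply the $i$th summand in (5) and in the objective by $1(\zeta_i\le M)$. This changes the conditional means of the sums by $\lesssim Nn^{-2}$.

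In (5), the summands have norm $\lesssim\sqrt N|f_i-f_i^*|/n$, and the logarithm of the number of constraints is $\lesssim N$. By (H), w.h.p. all the left sides are

$$\lesssim Nn^{-5/6}\lesssim n^{-17/30}.$$

So they are at most $n^{-8/15}$.

In the objective, the summands have Frobenius norm $\lesssim N/n$. By (H), the matrices deviate from their means by $\lesssim Nn^{-1/2}$. The means have operator norm at most $(1+CN/n)/\lambda$. □

For fixed $(j,b,K)$, write $|z|_w^2=\sum_{k\ge1}w_kz_k^2$, and set

$$\xi=n^{-1}\Phi_b^\top(W_{ij}\bar\varepsilon_i)_{i\le n},\qquad F=\omega_j|w|/n.$$

Let $B$ be the symmetric matrix with entries

$$B_{ii'}=n^{-2}W_{ij}W_{i'j}\sum_kw_k\phi_k(u_i(b))\phi_k(u_{i'}(b)).$$

Then $|\xi|_w^2=\bar\varepsilon^\top B\bar\varepsilon$. Put $Q=\sum_{i\ne i'}B_{ii'}\bar\varepsilon_i\bar\varepsilon_{i'}$. The next lemma gives the Gaussian tail constant without Gaussian errors.

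**Lemma 4** *Given the covariates, for large $n$ and $1\le x\le M^4$,*

$$P\{|Q|>2(1+n^{-\gamma/8})\sigma^2F\sqrt x\}\le3\exp(-x).$$

**Proof** The definition of $\omega_j$ gives $\|B\|_{\rm F}\le F$ and $\|B\|_{\rm op}\le F/|w|$. Since $|w|^2\asymp K\ge n^{\gamma/2}$, we have $\|B\|_{\rm op}\le CFn^{-\gamma/4}$.

Let $B_-$ be the strictly lower triangular part of $B$. Then $\|B_-\|_{\rm F}\le F/\sqrt2$. Dyadic splitting writes $B_-$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of blocks of $B$ in disjoint rows and columns. Hence $\|B_-\|_{\rm op}\lesssim Fn^{-\gamma/4}$.

A convex 1-Lipschitz function of independent $[0,1]$ variables exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$ (Boucheron et al. 2013, Theorem 6.10). Together with (H), this gives

$$|B_-\bar\varepsilon|\le\frac{\sigma F}{\sqrt2}+M^CFn^{-\gamma/4},\qquad\max_i|(B_-\bar\varepsilon)_i|\le M^CFn^{-\gamma/4},$$

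except with probability $\exp(-M^4)$.

Now $Q=2\sum_i\bar\varepsilon_i(B_-\bar\varepsilon)_i$ is a sum of martingale differences. Replace the predictable factor $(B_-\bar\varepsilon)_i$ by zero whenever it violates the last bound. The increments are then bounded by some $R\lesssim Fn^{-\gamma/4}$. Outside the exceptional event, the sum is unchanged and its predictable variation is at most

$$V=2\sigma^4F^2(1+M^Cn^{-\gamma/4}).$$

By Freedman (1975), the probability that the variation is at most $V$ and the absolute sum exceeds $\sqrt{2Vx}+2Rx/3$ is at most $2\exp(-x)$. The claim follows. □

Both remaining proofs use one calibration. Put $\nu=\sigma^2/(\lambda n)$, and suppose that $\rho\to0$ and $a_K^2\sim(4\alpha+1)L^2/\rho^2$. Riemann sums give

$$\sum w_k\sim\frac{2\alpha K}{2\alpha+1},\qquad\frac{|w|^2}{\sum w_k}\to\kappa_2,\qquad\frac{\sum a_k^2w_k}{\sum w_k}\sim\frac{L^2}{\rho^2},\qquad I_n(\rho)\sim\frac{\kappa_2^2\rho^4}{4\nu^2|w|^2}.\tag{15}$$

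Here $K\asymp\rho^{-1/\alpha}\asymp n^\gamma I_n(\rho)^{-\gamma/2}$.

**Proof of Theorem 2** Decreasing $\rho$ enlarges the class, and $H_n(\kappa)\le M^2$. So we may assume that $I=I_n(\rho)\le M^3$.

*Step 1: expansion.* By definition,

$$R_{ij}=g_{ij}+W_{ij}\varepsilon_i+\sum_l\{W_{ij}Z_{il}-1(j=l)\}\{(g_{il}-f_{il}^\circ)+(f_{il}^\circ-\tilde f_{il})\}.$$

Thus $\hat\theta_j(b)=m+\xi+r$. Here $r$ is the contribution of $f^\circ-\tilde f$, and $m$ depends only on the covariates. Lemmas 1 and 3 and (5) give

$$|m-n^{-1}\Phi_b^\top g_j|\le CM^5n^{-1/2},\qquad|r|\le2dn^{-8/15}.\tag{16}$$

By (H), w.h.p. for all $(j,b,K)$,

$$|\xi_0|\le CM^4n^{-1/2},\qquad|\xi|_w\lesssim(K/n)^{1/2},\qquad\Big|\sum_kw_km_k\xi_k\Big|\lesssim|m|_wn^{-1/2}.$$

Since $B_{ii}\lesssim K/n^2$, Lemma 1 gives $\sum_iB_{ii}|e_i^2-\bar\varepsilon_i^2|\lesssim Kn^{-41/30}$. Also $\sqrt K/n\lesssim F$ and $\sqrt K\le2n^{1/9}$. Expanding the square yields

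$$\big|T_j(b,K)-|m|_w^2-Q\big|\lesssim|m|_wn^{-1/2}+n^{-1/30}F.\tag{17}$$

Finally, (9) applied to $f\theta_j$ with $f\in V_N$ shows that

$$\big|n^{-1}\Phi_b^\top\theta_j(u(b))-(\langle\theta_j,\phi_k\rangle)_{k\le N}\big|\lesssim N/n.\tag{18}$$

*Step 2: the size of the search.* Let $\mathcal B(\delta)=\{[b]:b\in\mathbf B,\ D(b,\beta)\le\delta\}$ for $\delta<1$, and let $\mathcal B(1)=\{[b]:b\in\mathbf B\}$. These sets are nonrandom, and $|\mathcal B(\delta)|\le J(\delta)$ for the following reasons.

- If $\delta<\eta/2$, entries outside the support of $\beta$ round to zero. Given the overall sign, each other entry has at most two rounded values.
- If $\eta/2\le\delta<1$, an entry of $b$ with absolute value one lies in the support of $\beta$. Its position and the overall sign give $2s$ choices. Each of the other $s-1$ entries has at most $p$ positions and $2\delta/\eta+2$ rounded values.
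- If $\delta=1$, the entry of absolute value one has $2p$ choices, and each other entry has at most $p(2/\eta+1)$.

By Theorem 1(i), w.h.p. every direction used in (6) lies in $\mathcal B(\hat\delta)$, and $[\beta]$ is among them.

If $\kappa<\kappa_1$, Theorem 1(ii) gives $\hat\delta<\eta/2$. If $\kappa_1\le\kappa<\kappa_2$, it gives $\hat\delta<1$ and $\hat\delta/\eta\lesssim n^{(\kappa-\kappa_1)/2}$. If $\kappa\ge\kappa_2$, we use only $\hat\delta\le1$. In each case, w.h.p.

$$x(\hat\delta)\le H_n(\kappa)+Cs\log M\le\{1+o(1)\}\frac{I}{1+\epsilon_0}.$$

*Step 3: zero and constant coefficients.* Apply Lemma 4 with $x=x(\delta)$ to every $j$, every $K\in\mathcal K$, every dyadic $\delta\in[1/n,1]$ and every $b\in\mathcal B(\delta)$. The total failure probability is at most $C(\log n)^3/M^4\to0$. The bound therefore holds also at the random value $\hat\delta$.

If $\theta_j$ is constant, (16) and (18) give $|m|_w\lesssim n^{-1/2}$. By (17), $T_j\le Q+o(F/\log n)$. Since $\hat\sigma^2-\sigma^2=o(1/\log n)$, (6) fails. Moreover, $|\hat\theta_{j0}-\theta_j|\le CM^5n^{-1/2}$. So zero and nonzero constants are classified correctly.

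*Step 4: varying coefficients.* Since $I\to\infty$ and $I\le M^3$, there is a nonrandom $K\in\mathcal K$ for which (15) holds. Take $b=[\beta]$, and let $\tau_j\ge\rho$.

Applying (8) to the centered function gives $\|\theta_j'\|\le C\tau_j\rho^{-1/\alpha}\le C\tau_jn^\gamma$. By (11), $\max_i|u_i(b)-U_i(\beta)|=o(n^{-\gamma})$ w.h.p. Hence (10) gives $\|g_j-\theta_j(u(b))\|_n=o(\tau_j)$. By (16) and (18), $m$ is within $o(\tau_j)$ of $(\langle\theta_j,\phi_k\rangle)_{k\le N}$. Furthermore,

$$\sum_{k\ge1}w_k\langle\theta_j,\phi_k\rangle^2\ge\tau_j^2-L^2/a_K^2\ge\{\kappa_2-o(1)\}\tau_j^2.$$

It follows that $|m|_w^2\ge\{\kappa_2-o(1)\}\rho^2$.

Lemma 4 with $x=\log(dM)=o(I)$ shows that $Q=o(F\sqrt I)$ w.h.p., simultaneously for all varying $j$. Lemma 3 gives $\sigma^2F\le\{1+o(1)\}\nu|w|$. By (15) and (17),

$$T_j([\beta],K)\ge\{1-o(1)\}\,2\nu|w|\sqrt I.$$

By Step 2, the right side of (6) is at most $\{1+o(1)\}2\nu|w|\sqrt{I/(1+\epsilon_0)}$. Thus every varying coefficient is selected. □

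**Proof of Theorem 3** Write $H=H_n(\kappa)$. Increasing $\rho$ shrinks the class, so assume that $I_n(\rho)=(1-\epsilon_0)H$. The stated design satisfies C1 and C3–C5 for large $n$, by (3) and Example 1.

*Step 1: a prior on one coefficient.* Put $\rho_1=(1+\epsilon_1)\rho$ and $L_1=(1-\epsilon_1)L$. Choose a fixed $\epsilon_1>0$ so small that the value of $I_n$ at $(\rho_1,L_1)$ is at most $(1-\epsilon_0/2)H$. Choose $K$ as in (15) for $(\rho_1,L_1)$.

Let $\theta=\sum_{k=1}^K\vartheta_k\phi_k$, where the $\vartheta_k$ are independent $N(0,\mu_k)$ and $\mu_k=\rho_1^2w_k/\sum_l w_l$. By (15),

$$\sum_k\frac{\mu_k^2}{4\nu^2}\le\{1-\epsilon_0/2+o(1)\}H,\qquad\max_k\frac{\mu_k^2}{\nu^2}\le\frac{CH}K,\qquad K\ge\frac{n^\gamma}M.$$

The variables $\|\theta\|^2/\rho_1^2$ and $\|\theta^{(\alpha)}\|^2/L_1^2$ have means tending to one and variances $O(1/K)$. So w.h.p. $\|\theta\|\ge\rho$, $\|\theta^{(\alpha)}\|\le L$ and, by (8), $\|\theta\|_\infty\le M$.

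*Step 2: a family of indices.* Put $\eta_1=M^5n^{-\gamma}$ and $\delta_1=M^{-1}n^{-(1-\kappa)/2}$. Let $\mathbf e_1$ be the first unit vector. Define $\mathcal C\subset\mathbf B$ as follows.

- If $\kappa<\kappa_1$, take $\mathcal C=\{\mathbf e_1\}$.
- If $\kappa_1<\kappa<\kappa_2$, take all $b$ with $b_1=1$ and exactly $s-1$ other nonzero entries, each a multiple of $\eta_1$ in $(0,\delta_1]$.
- If $\kappa\ge\kappa_2$, take all $b$ with exactly $s$ nonzero entries, the first equal to one and the others multiples of $\eta_1$ in $(0,1]$.

Distinct members satisfy $D(b,b')\ge\eta_1$.

Let $S_1$ and $S_2$ be disjoint subsets of $\{2,\ldots,q\}$, each of size $\lfloor(q-1)/2\rfloor$. Fix either set, and let $\mathcal H$ be its product with $\mathcal C$. Using $\binom ab\ge(a/b)^b$,

$$\log|\mathcal H|\ge H-Cs\log M=\{1-o(1)\}H.$$

For $h=(j,b)\in\mathcal H$, let $P_h$ be the law of the sample under $Y=\theta(U(b))Z_j+\varepsilon$, averaged over $\theta$. Let $P_0$ correspond to $Y=\varepsilon$. Given the covariates, the vector $Y/\sigma$ is $N(0,I+A_h)$ under $P_h$, where

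$$A_h=\Psi_h\,\mathrm{diag}(\mu_k/\nu)\,\Psi_h^\top,\qquad(\Psi_h)_{ik}=Z_{ij}\phi_k(U_i(b))/\sqrt{\lambda n}.$$

*Step 3: near orthogonality.* By (H), w.h.p. every $\Psi_h^\top\Psi_{h'}$ is within $CM^2Kn^{-1/2}=o(1)$ of its mean in Frobenius norm. This mean is the identity if $h=h'$, and zero if $j\ne j'$.

If $j=j'$ and $b\ne b'$, the mean has entries $E\phi_k(U(b))\phi_{k'}(U(b'))$. Let $t,t'$ be the two standardized Gaussian indices, with correlation $r$, and write $f$ for their joint, marginal and conditional densities. The event $|t|>\log n$ contributes at most $CK\,P(|t|>\log n)=o(1)$ in Frobenius norm. By Bessel's inequality and (7), the remainder has squared Frobenius norm at most

$$\iint_{|t|\le\log n}\frac{f(t,t')^2}{f(t)f(t')}\,dt'dt=\iint_{|t|\le\log n}f(t|t')f(t'|t)\,dt'dt\le\frac{2\log n}{\sqrt{2\pi(1-r^2)}}\le\frac{C\sqrt s\log n}{\eta_1}.$$

Consequently, w.h.p. over the covariates and uniformly in $h\ne h'$,

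$$\tfrac14\mathrm{tr}A_h^2\le\{1-\epsilon_0/2+o(1)\}H,\qquad\mathrm{tr}(A_hA_{h'})\le\frac{CH}K\Big(1+\frac{\sqrt s\log n}{\eta_1}\Big)\to0.$$

*Step 4: truncated second moment.* Fix such covariates, and let $\Lambda_h$ be the conditional likelihood ratio of $P_h$ to $P_0$. If $z_k$ are the eigenvalues of $A_h$, then under $P_h$

$$\log\Lambda_h=\tfrac12\sum_k\{z_kG_k^2-\log(1+z_k)\},$$

with independent standard normal $G_k$. Its mean is at most $\frac14\mathrm{tr}A_h^2$, and its variance is $O(H)$.

Put $\tilde\Lambda_h=\Lambda_h1\{\log\Lambda_h\le(1-\epsilon_0/3)H\}$. Chebyshev's inequality gives $E_0\tilde\Lambda_h\to1$ uniformly in $h$. For $h\ne h'$, the eigenvalues of $A_hA_{h'}$ are nonnegative and their sum tends to zero. Gaussian integration then gives

$$E_0\Lambda_h\Lambda_{h'}=\det(I-A_hA_{h'})^{-1/2}\to1 .$$

Therefore

$$E_0\Big(\frac1{|\mathcal H|}\sum_h\tilde\Lambda_h\Big)^2\le\frac{\exp\{(1-\epsilon_0/3)H\}}{|\mathcal H|}+1+o(1)=1+o(1).$$

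The average of the $\tilde\Lambda_h$ tends to one in $L^2$, so the average of the $\Lambda_h$ tends to one in $L^1$. After integrating over the covariates, the uniform mixtures built from $S_1$ and $S_2$ are both within $o(1)$ of $P_0$ in total variation.

*Step 5: the total variance constraint.* If $\kappa\ge\kappa_2$, the constraint already holds, because $\rho^2\asymp H^{\kappa_2/2}n^{-\kappa_2}$ and $H\to\infty$.

If $\kappa<\kappa_2$, let $\theta_1(u)=\sqrt{12}\,n^{-\kappa/2}(u-\frac12)$. It has variance $n^{-\kappa}$, and $\theta_1^{(\alpha)}=0$. Add $\theta_1(U(\mathbf e_1))Z_1$ to the response in both mixtures. This is a known shift, so their total variation distance is unchanged. For $\kappa<\kappa_1$, each component now has the form (1).

For $\kappa_1<\kappa<\kappa_2$, replace this term by $\theta_1(U(b))Z_1$ in each component with index $b$, which restores the form (1). Given $\theta$, the Kullback–Leibler divergence caused by the replacement is

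$$\frac{6\lambda n^{1-\kappa}}{\sigma^2}E\{U(b)-U(\mathbf e_1)\}^2\le Cn^{1-\kappa}|b-\mathbf e_1|^2.\tag{19}$$

This is at most $Cs/M^2\to0$. By Pinsker's inequality and convexity, each mixture moves by $o(1)$ in total variation.

Finally, condition the prior on the event in Step 1, which changes each mixture by a further $o(1)$. We obtain two mixtures of members of $\mathcal P_n(\rho,\kappa)$ at total variation distance $o(1)$. The set $\mathbf A_{g'}$ meets $S_1$ under the first and does not under the second. Every estimator therefore has error probability at least $1/2-o(1)$ under one of them. □
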